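\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Din}{D_{t}^{\mathrm{in}}}
\newcommand{\Dbtw}{D_{t}^{\mathrm{btw}}}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}

\title{Mesoscopic Diffusion Distance Estimates by Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Maggioni and Murphy that bounds diffusion distances within and between clusters at intermediate times. The random walk and its stochastic complement both dominate the walk killed on leaving its cluster, and entrywise domination passes to powers. This observation replaces the perturbation theory of nearly reducible chains, and a single two-sided estimate then yields both bounds. The time window, the within-cluster bound and the error terms are those of the original theorem. The original between-cluster bound has leading constant $2$, which a four-state example shows to be false. We prove that bound with the best possible constant, $\sqrt{2}$.
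\end{abstract}

\section{Introduction}

A random walk on clustered data forgets its starting point long before it forgets its starting cluster. Between these two time scales, the \emph{diffusion distances} of \citet{CL} should be small inside clusters and large across them. The main theorem of \citet[Section 4.2]{MM} makes this quantitative. It is the basis of the guarantees for their clustering algorithm, \emph{learning by unsupervised nonlinear diffusion (LUND)}, and it is a starting point for the multiscale theories of \citet{Cowen} and \citet{MP}.

The original proof regards the transition matrix as a perturbation of a reducible one and accumulates the error step by step, following \citet{Meyer}. We use instead that the two matrices have a large nonnegative part in common.

\subsection{Major Contributions and Outline}

The first contribution is \emph{a proof of the diffusion distance estimates from one three-term identity}, equation \eqref{eqn:Key}. It quotes no result on nearly reducible chains or on the comparison of norms.

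The second is \emph{the correct constant in the between-cluster estimate}. That estimate is false as printed, so it cannot be proved verbatim. We replace its leading constant $2$ by $\sqrt2$ and show that no larger constant is valid.

Section \ref{sec:Background} fixes notation. Section \ref{sec:Overview} summarizes the result and compares the proof with earlier ones. The whole proof is in Sections \ref{subsec:Reducibility} and \ref{subsec:Estimates}, and the counterexample is in Section \ref{subsec:Example}. Section \ref{sec:Guarantees} gives the application to clustering, and Section \ref{sec:Conclusions} concludes.

\section{Background}\label{sec:Background}

Let $\Pm$ be an irreducible row-stochastic matrix indexed by a set $X$ of $n$ points. Times $t$ count steps of the chain and are nonnegative integers. Inequalities between matrices or vectors are entrywise, $\one$ is a column of ones, and $\|\mathbf{A}\|_{\infty}=\max_{x}\sum_{u}|\mathbf{A}(x,u)|$. As in the theorem of \citet{MM}, vector norms are taken with respect to counting measure.

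\begin{defn}
The \emph{diffusion distance at time $t$} is $D_{t}(x,y)=\|\Pm^{t}(x,\cdot)-\Pm^{t}(y,\cdot)\|_{2}$.
\end{defn}

\section{Data Model and Overview of Main Results}\label{sec:Overview}

Let $X$ be partitioned into nonempty clusters $X_{1},\dots,X_{K}$, with $K\ge2$. The results are deterministic, so it does not matter how the data were sampled. The quantities to be estimated are
\[
\Din=\max_{k}\max_{x,y\in X_{k}}D_{t}(x,y),\qquad
\Dbtw=\min_{k\neq l}\min_{x\in X_{k},\,y\in X_{l}}D_{t}(x,y).
\]

\subsection{Summary of Main Results}

Each cluster $X_{k}$ carries a local equilibrium distribution $\pi^{k}$. Theorem \ref{thm:Main} says that, throughout a window of times depending on a tolerance $\epsilon$,
\[
\Big|D_{t}(x,y)-\|\pi^{k}-\pi^{l}\|_{2}\Big|\le\frac{2\epsilon\gamma(t)}{\sqrt n}\qquad(x\in X_{k},\ y\in X_{l}),
\]
where $\gamma(t)\le\sqrt n$ is the balance quantity of \citet{MM}. The case $k=l$ bounds $\Din$ and the case $k\ne l$ bounds $\Dbtw$.

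\subsection{Comparisons with Related Proofs}

\subsubsection{Comparison with the Original Proof}

Let $\Sm$ be the matrix of stochastic complements, defined below. The proof of \citet{MM}, including its appendix, has five parts:
\begin{enumerate}[(i)]
\item the one-step bound $\|\Pm-\Sm\|_{\infty}\le\delta$ of \citet{Meyer}, used there without proof;
\item a telescoping expansion of $\Pm^{t}-\Sm^{t}$ into $t$ products, each estimated by (i);
\item the diagonalization of $\Sm$;
\item a theorem of \citet{BCCT} relating the $\ell^{1}$ and $\ell^{2}$ norms;
\item two separate chains of inequalities, one for $\Din$ and one for $\Dbtw$.
\end{enumerate}
The positivity that explains (i) applies just as well at time $t$ as at time $1$. Used there, it makes both the one-step lemma and the expansion (ii) unnecessary. We keep Meyer's step (iii), since the hypothesis of the theorem is phrased in terms of a diagonalization. The identity in (iv) is obtained by expanding a square, and (v) becomes one triangle inequality.

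\subsubsection{Comparison with Coupling and Exit Arguments}

Bounding the distance between two laws through a common lower bound is the analytic form of the classical coupling inequality \citep{LPW}, and we claim no novelty for that principle. Couplings of a chain with a perturbation of it are studied by \citet{JM}, and the mixing of a metastable chain watched only inside one well is used by \citet{LLM}. The closest work on diffusion distances is that of \citet{Hashemian}, who compares the walk with a dominating chain confined to one cluster and splits the error into mixing and exit terms. That paper treats reversible kernels in a weighted $L^{2}$ norm, with separate arguments within and between clusters, and its estimates are different from those proved here.

\section{Analysis of Diffusion Processes on Clusters}\label{sec:Analysis}

\subsection{Near Reducibility and the Killed Walk}\label{subsec:Reducibility}

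For each $k$, splitting $X$ into $X_{k}$ and its complement puts $\Pm$ in the block form
$\left[\begin{smallmatrix}\Pm_{kk}&\Pm_{k*}\\ \Pm_{*k}&\Pm_{k}\end{smallmatrix}\right]$.

\begin{defn}
The \emph{stochastic complement} of $\Pm_{kk}$ \citep{Meyer} is $\Sm_{kk}=\Pm_{kk}+\Pm_{k*}(I-\Pm_{k})^{-1}\Pm_{*k}$. Set
\[
\Sm=\diag(\Sm_{11},\dots,\Sm_{KK}),\qquad \Bm=\diag(\Pm_{11},\dots,\Pm_{KK}).
\]
\end{defn}

The matrix $\Bm$ describes the walk killed when it leaves its cluster. All we need from the formula for $\Sm$ is that
\begin{equation}\label{eqn:Order}
0\le\Bm\le\Pm,\qquad \Bm\le\Sm,\qquad \Pm\one=\Sm\one=\one.
\end{equation}
Indeed, $X_{k}$ can be reached from every point within $n$ steps, so $\|\Pm_{k}^{n}\|_{\infty}<1$ and $(I-\Pm_{k})^{-1}=\sum_{j\ge0}\Pm_{k}^{j}\ge0$. Also $\Pm_{*k}\one=(I-\Pm_{k})\one$, so $\Sm_{kk}\one=\Pm_{kk}\one+\Pm_{k*}\one=\one$.

As in \citet{MM}, assume that each $\Sm_{kk}$ is primitive and that $\Sm=\Z\Lambda\Z^{-1}$ with $\Lambda$ diagonal. Thus $\Sm^{\infty}=\lim_{t}\Sm^{t}$ and $\Lambda^{\infty}=\lim_{t}\Lambda^{t}$ exist. For $x\in X_{k}$, row $x$ of $\Sm^{\infty}$ is the stationary distribution $\pi^{k}$ of $\Sm_{kk}$, extended by zero outside $X_{k}$. The parameters of the theorem are
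\[
\delta=2\max_{k}\|\Pm_{k*}\|_{\infty},\qquad
\kappa=\|\Z\|_{\infty}\|\Z^{-1}\|_{\infty},\qquad
\lambda=|\lambda_{K+1}|.
\]
Here the eigenvalues of $\Sm$ are ordered by modulus, as in \citet{MP}, so $\lambda<1$ is the largest modulus of an eigenvalue other than $1$ (or $0$ if there is none). Proposition \ref{prop:Sharp} shows that this ordering is necessary.

\subsection{Diffusion Distance Estimates}\label{subsec:Estimates}

\begin{defn}[\citealp{MM}]
Let $r_{x}$ be row $x$ of $\Pm^{t}-\Sm^{\infty}$. The \emph{balance quantity} is
\[
\gamma(t)=\max_{x:\,r_{x}\ne0}\left(1-\frac12\sum_{u\in X}\left|\frac{|r_{x}(u)|}{\|r_{x}\|_{2}}-\frac1{\sqrt n}\right|^{2}\right)^{-1},
\]
with $\gamma(t)=1$ if all the rows vanish.
\end{defn}

On expanding the square, the expression in parentheses becomes $\|r_{x}\|_{1}/(\sqrt n\,\|r_{x}\|_{2})$. Hence $\gamma(t)\le\sqrt n$, and
\begin{equation}\label{eqn:Gamma}
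\|r_{x}\|_{2}\le\frac{\gamma(t)}{\sqrt n}\|r_{x}\|_{1}\qquad\text{for all }x\in X.
\end{equation}

\begin{thm}\label{thm:Main}
Let $\Pm,\delta,\kappa,\lambda,\pi^{k}$ be as above. Suppose that $\epsilon>0$ and
\[
\frac{\ln(2\kappa/\epsilon)}{\ln(1/\lambda)}<t<\frac{\epsilon}{2\delta},
\]
where the left side is read as $0$ if $\lambda=0$. Then for all $k,l$ and all $x\in X_{k}$, $y\in X_{l}$,
\begin{equation}\label{eqn:TwoSided}
\Big|D_{t}(x,y)-\|\pi^{k}-\pi^{l}\|_{2}\Big|\le2\frac{\epsilon}{\sqrt n}\gamma(t).
\end{equation}
In particular,
\begin{enumerate}[(a)]
\item $\displaystyle\Din\le2\frac{\epsilon}{\sqrt n}\gamma(t)$;
\item $\displaystyle\Dbtw\ge\sqrt2\,\min_{k}\|\pi^{k}\|_{2}-2\frac{\epsilon}{\sqrt n}\gamma(t)$.
\end{enumerate}
\end{thm}

\begin{proof}
Write
\begin{equation}\label{eqn:Key}
\Pm^{t}-\Sm^{\infty}=(\Pm^{t}-\Bm^{t})-(\Sm^{t}-\Bm^{t})+(\Sm^{t}-\Sm^{\infty}).
\end{equation}
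By \eqref{eqn:Order}, the first two brackets are nonnegative and both have row sums $\one-\Bm^{t}\one$. Since $\Bm\one\ge(1-\delta/2)\one$, each has norm at most $1-(1-\delta/2)^{t}\le t\delta/2$. The third bracket is $\Z(\Lambda^{t}-\Lambda^{\infty})\Z^{-1}$, of norm at most $\kappa\lambda^{t}$. The hypothesis gives $t\delta<\epsilon/2$ and $\kappa\lambda^{t}<\epsilon/2$, so every row has $\|r_{x}\|_{1}<\epsilon$, and $\|r_{x}\|_{2}\le\epsilon\gamma(t)/\sqrt n$ by \eqref{eqn:Gamma}.

As $D_{t}(x,y)=\|(\pi^{k}-\pi^{l})+r_{x}-r_{y}\|_{2}$, the triangle inequality gives \eqref{eqn:TwoSided}. For $k=l$ this is (a). For $k\neq l$ the supports are disjoint, so $\|\pi^{k}-\pi^{l}\|_{2}^{2}=\|\pi^{k}\|_{2}^{2}+\|\pi^{l}\|_{2}^{2}$, which gives (b).
\end{proof}

The summary form of the theorem \citep[Section 3.1]{MM} follows with no change to its statement. It asserts that $\Din\le C_{4}\epsilon$ and $\Dbtw\ge C_{5}-C_{4}\epsilon$ whenever $C_{1}\ln(C_{2}/\epsilon)<t<C_{3}\epsilon$, and one may take
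\[
C_{1}=\frac{1}{\ln(1/\lambda)},\quad C_{2}=2\kappa,\quad C_{3}=\frac1{2\delta},\quad
C_{4}=\frac{2\sup_{t}\gamma(t)}{\sqrt n}\le2,\quad C_{5}=\sqrt2\min_{k}\|\pi^{k}\|_{2}.
\]

The proof also gives more than was stated. The first two brackets in \eqref{eqn:Key} have norm exactly $q_{t}=\|\one-\Bm^{t}\one\|_{\infty}$, the largest probability of leaving the starting cluster within $t$ steps. So the conclusions hold whenever $2q_{t}+\|\Sm^{t}-\Sm^{\infty}\|_{\infty}\le\epsilon$, whether or not $\Sm$ is diagonalizable. Reversibility of $\Pm$ is never used.

\subsection{Example: Two Symmetric Clusters}\label{subsec:Example}

In \citet{MM}, and in the restatement by \citet{Cowen}, part (b) has $2$ in place of $\sqrt2$. The last step of the original proof adds the $\ell^{2}$ norms of two disjointly supported vectors, whereas it is their squares that add. Those papers also list the eigenvalues of $\Sm$ by value, although the diagonalization step needs them listed by modulus. Neither point can be repaired by a different proof.

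\begin{prop}\label{prop:Sharp}
Even for symmetric, irreducible, aperiodic $\Pm$:
\begin{enumerate}[(i)]
\item Theorem \ref{thm:Main}(b) is false if $\sqrt2$ is replaced by any $c>\sqrt2$;
\item Theorem \ref{thm:Main}(a) is false if $\lambda$ is replaced by the largest eigenvalue of $\Sm$ below $1$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $M$ be a symmetric stochastic $m\times m$ matrix, let $J$ be the $m\times m$ matrix with all entries $1/m$, and let $0<a<1$. Put
\[
\Pm=\begin{bmatrix}(1-a)M&aJ\\ aJ&(1-a)M\end{bmatrix},\qquad
M_{0}=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad
H=\begin{bmatrix}1&1\\1&-1\end{bmatrix},
\]
and take the two blocks of $\Pm$ as the clusters. The chain is symmetric and irreducible, and has closed walks of lengths $2$ and $3$. From $(I-(1-a)M)J=aJ$ we get $\Sm_{kk}=(1-a)M+aJ$. This matrix is positive, $\pi^{k}$ is uniform on $X_{k}$, and $\delta=2a$.

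(i) Take $M=M_{0}$ and $\Z=\diag(H,H)$, so that $\kappa=2$, $\lambda=(1-a)/2$ and $\|\pi^{k}\|_{2}=1/\sqrt2$. For $0<\epsilon<1$, the hypothesis holds if $t>\log_{2}(4/\epsilon)$ and $a<\epsilon/(4t)$. The vector $(1,0,-1,0)$ is the sum of the orthonormal eigenvectors $\frac12(1,1,-1,-1)$ and $\frac12(1,-1,-1,1)$ of $\Pm$, whose eigenvalues are $1-2a$ and $\lambda$. All pairs of points in different clusters are equivalent by symmetry, so
\[
\Dbtw=\sqrt{(1-2a)^{2t}+\lambda^{2t}}\le1+\epsilon.
\]
Since $\gamma(t)\le\sqrt n$, the proposed lower bound is at least $c/\sqrt2-2\epsilon$. This exceeds $1+\epsilon$ for small $\epsilon$.

(ii) Take $M=\left[\begin{smallmatrix}0&M_{0}\\M_{0}&0\end{smallmatrix}\right]$ and $\Z=\diag(H\otimes H,H\otimes H)$. Then $\kappa=4$, and $\Sm_{kk}$ has eigenvalues $1$, $\pm(1-a)/2$ and $-(1-a)$. With $(1-a)/2$ in place of $\lambda$, the hypothesis holds for $\epsilon=1/4$, $t=6$ and $a<1/96$, and (a) would give $\Din\le1/2$. But as $a\to0$, rows $1$ and $3$ of $\Pm^{6}$ tend to probability vectors on disjoint two-point sets, and such vectors are at distance at least $1$.
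\end{proof}

For a numerical instance of (i), take $a=10^{-3}$, $\epsilon=0.1$ and $t=6$. Then $\Dbtw<1$, while the bound with constant $2$ would give $\Dbtw>1.21$.

\section{Performance Guarantees for Clustering}\label{sec:Guarantees}

The corrected constant still yields exact recovery. Let $p:X\to(0,\infty)$ be a density estimate with distinct values. Let $\rho_{t}(x)=\min\{D_{t}(x,y):p(y)>p(x)\}$, except at the maximizer of $p$, where $\rho_{t}(x)=\max_{y}D_{t}(x,y)$. Given $K$, LUND assigns distinct labels to the $K$ points with the largest values of $p\rho_{t}$. The remaining points, in order of decreasing density, each take the label of a $D_{t}$-nearest denser point.

Call the densest point of a cluster its \emph{mode}, and let $m_{-}$ and $m_{+}$ be the least and greatest densities of the modes. The first assertion below, and the two bounds used to prove it, are due to \citet[Section 5]{MM}.

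\begin{cor}
If $m_{+}\Din<m_{-}\Dbtw$, then LUND with $K$ given recovers the clusters exactly. Under the hypotheses of Theorem \ref{thm:Main}, this condition holds whenever
\[
\frac{\epsilon}{\sqrt n}\gamma(t)<\frac{m_{-}}{\sqrt2\,(m_{-}+m_{+})}\min_{k}\|\pi^{k}\|_{2}.
\]
\end{cor}

\begin{proof}
A mode has no denser point in its own cluster, so it has $p\rho_{t}\ge m_{-}\Dbtw$. Every other point has one, so it has $p\rho_{t}\le m_{+}\Din$. The $K$ selected points are therefore the modes. Since $\Din<\Dbtw$, every other point takes its label from within its own cluster. The second assertion follows on inserting (a) and (b).
\end{proof}

\section{Conclusions and Future Work}\label{sec:Conclusions}

At intermediate times, diffusion distances are close to the distances between local equilibria. The reason is that $\Pm^{t}$ and $\Sm^{t}$ share the part $\Bm^{t}$, which carries nearly all of their mass. The argument identifies the exit probability $q_{t}$ as the quantity that $t\delta/2$ is estimating. Bounding $q_{t}$ directly for sampled mixtures could give longer time windows when only a few points lie near another cluster.

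\end{document}
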